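\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{note*}{Note}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}
\small

\title{\bf Sharp bounds for the deterministic interior body of random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
Let $K_N$ be the convex hull of $N$ independent points drawn from a Borel probability measure $\mu$ on $\R^n$, $n\gr2$, and let $T_p(\mu)$ be the set of points of half-space depth at least $e^{-p}$. We prove that, for $p\gr\ln2$ and $N\gr ne^p$,
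$$\PP\big(K_N\not\supseteq T_p(\mu)\big)\ls c^n\,e^{\lfloor n/2\rfloor p}\,\big(Ne^{-p}/n\big)^{n-1}(1-e^{-p})^N,$$
where $c$ is an absolute constant. If $p\gr\ln(6n)$ and $N\gr2npe^p$, then some measure attains this bound up to the value of $c$. As a consequence, the level $p=\beta\ln(N/n)$, $\beta<1$, in a theorem of Pafis and Tziotziou can be raised to $\ln\frac{N}{\lfloor n/2\rfloor\ln(N/n)}-o(1)$ as $N/n\to\infty$; the $\eps$-net theorem gives this only with $n$ in place of $\lfloor n/2\rfloor$. Among levels that work for all measures, ours is optimal up to $o(1)$ when $N$ exceeds a large constant multiple of $n^2\ln n$, and up to $\ln\frac32+o(1)$ in general.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{section-1}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $X_1,X_2,\ldots$ be independent random points in $\R^n$ with common distribution $\mu$, and set $K_N=\conv\{X_1,\ldots,X_N\}$. We are interested in large convex sets, depending only on $\mu$ and $N$, that lie inside $K_N$ with high probability. For the symmetric hull $\conv\{\pm X_1,\ldots,\pm X_N\}$ such sets were found by Gluskin \cite{Gluskin} in the Gaussian case, by Litvak, Pajor, Rudelson and Tomczak-Jaegermann \cite{LPRT} for independent subgaussian coordinates, and by Dafnis, Giannopoulos and Tsolomitis \cite{DGT} in the log-concave setting. Gu\'edon, Krahmer, K\"ummerle, Mendelson and Rauhut \cite{GKKMR} unified these results and extended them to heavy tails.

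For a general measure the natural candidates are the level sets of Tukey's half-space depth,
$$\varphi_\mu(x)=\inf\{\mu(H):H\text{ is a closed half-space},\ x\in H\},\qquad T_p(\mu)=\{x\in\R^n:\varphi_\mu(x)\gr e^{-p}\}.$$
Hayakawa, Lyons and Oberhauser \cite{HLO} proved that a given point of $T_p(\mu)$ lies in $K_N$ with probability at least $1/2$ once $N\gr3ne^p$. For symmetric $\mu$ they showed that a sample size of the same order gives $K_N\supseteq\frac12T_p(\mu)$. Pafis and Tziotziou \cite{PT} obtained an inclusion that needs neither symmetry nor the factor $\frac12$.

\begin{theorem}[Pafis--Tziotziou]\label{th:PT}
Let $0<\beta<1$ and $N\gr c(\beta)n$, where $c(\beta)$ is large enough. Then every Borel probability measure $\mu$ on $\R^n$ satisfies
$$\PP\big(K_N\not\supseteq T_{\beta\ln(N/n)}(\mu)\big)<\exp\big(-\tfrac12N^{1-\beta}n^\beta\big).$$
\end{theorem}

We ask for the best level and the best probability estimate in this theorem. Let $N^*(n,p)$ be the least $N$ such that
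\begin{equation}\label{eq:universal}
\PP\big(K_N\supseteq T_p(\mu)\big)\gr\tfrac12\quad\text{for every Borel probability measure $\mu$ on $\R^n$},
\end{equation}
and let $p^*(n,N)$ be the supremum of all $p$ for which \eqref{eq:universal} holds.

The known upper bounds for $N^*(n,p)$ come from the $\eps$-net theorem of Haussler and Welzl \cite{HW}. It was applied to random polytopes by Vu \cite{Vu}, by Nasz\'odi \cite{Naszodi}, and by B\'ar\'any, Fradelizi, Goaoc, Hubard and Rote \cite{BFGHR}, and it is also the tool behind Theorem~\ref{th:PT}. In the sharp form due to Koml\'os, Pach and Woeginger \cite{KPW} it yields
\begin{equation}\label{eq:net}
N^*(n,p)\ls(1+o(1))\,n\,pe^p\qquad(p\to\infty);
\end{equation}
see \cite[Section~3.3]{BFGHR} for the computation in fixed dimension. A planar example in \cite{BFGHR} shows that the factor $p$ cannot be dropped, but does not address the dependence on $n$. Lower bounds for $\eps$-nets of half-spaces, such as those of \cite{Pach-Tardos,KMP}, do not settle the matter, because a half-space of measure $e^{-p}$ need not meet $T_p(\mu)$.

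\smallskip

\textbf{Our contribution.} Throughout the paper $n\gr2$, and we write
$$m=\lfloor n/2\rfloor,\qquad\Phi(n,N,p)=e^{mp}\Big(\frac{Ne^{-p}}{n}\Big)^{n-1}(1-e^{-p})^N.$$
Our first result strengthens Theorem~\ref{th:PT} and replaces the coefficient $n$ in \eqref{eq:net} by $\lfloor n/2\rfloor$.

\begin{theorem}\label{th:upper}
Let $p\gr\ln2$ and $N\gr ne^p$. Then every Borel probability measure $\mu$ on $\R^n$ satisfies
\begin{equation}\label{eq:upper}
\PP\big(K_N\not\supseteq T_p(\mu)\big)\ls130^n\,\Phi(n,N,p).
\end{equation}
In particular, if $p\gr1$ and $N\gr e^p(mp+n\ln p+9n)$, then $K_N\supseteq T_p(\mu)$ with probability at least $1-e^{-n}$.
\end{theorem}

For $p=\beta\ln(N/n)$ the right-hand side of \eqref{eq:upper} is at most $(130N/n)^n\exp(-N^{1-\beta}n^\beta)$. Thus the constant $\frac12$ in Theorem~\ref{th:PT} improves to $1-o(1)$ as $N/n\to\infty$.

Our second result shows that both assertions of Theorem~\ref{th:upper} are sharp when $p\gr\ln(6n)$. For comparison, Rado's theorem \cite{Rado} guarantees that $T_p(\mu)\neq\varnothing$ if $p\gr\ln(n+1)$, while for smaller $p$ this set may be empty.

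\begin{theorem}\label{th:sharp}
Let $p\gr\ln(6n)$.
\begin{enumerate}
\item[\rm(i)] There is a probability measure $\mu$ on $\R^n$ such that, for all $N\gr2npe^p$,
$$\PP\big(K_N\not\supseteq T_p(\mu)\big)\gr100^{-n}\,\Phi(n,N,p).$$
\item[\rm(ii)] There is a probability measure $\mu$ on $\R^n$ such that, for all $N\ls me^p(p-\ln p-2)$,
$$\PP\big(K_N\supseteq T_p(\mu)\big)\ls e^{-p}.$$
\end{enumerate}
\end{theorem}

Hence, with an absolute implied constant,
$$N^*(n,p)=\lfloor n/2\rfloor\,e^p\big(p+O(\ln p)\big)\qquad\text{for all }p\gr\ln(6n).$$

Theorem~\ref{th:PT} also covers sample sizes proportional to $n$, for which $p$ stays bounded as the dimension grows. A different construction gives a lower bound that remains valid there.

\begin{theorem}\label{th:all}
There is an absolute constant $p_0$ with the following property. For every $n\gr3$ and $p\gr p_0$ there is a symmetric, compactly supported probability measure $\mu$ on $\R^n$ such that, for all $N\ls\lfloor n/3\rfloor e^p(p-4\ln p)$,
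$$\PP\big(K_N\supseteq T_p(\mu)\big)\ls e^{-pn}.$$
\end{theorem}

So, even for symmetric measures, removing the factor $\frac12$ from the inclusion of \cite{HLO} multiplies the worst-case sample size by a factor of order $p$, however large $n$ is. The measures in Theorems~\ref{th:sharp} and~\ref{th:all} depend on $n$ and $p$. Together, the three theorems locate the best level in Theorem~\ref{th:PT}.

\begin{theorem}\label{th:level}
There is an absolute constant $c>0$ such that, for $n\gr2$ and $N\gr cn$,
$$-c\,\frac{\ln\ln(N/n)}{\ln(N/n)}\ls p^*(n,N)-\ln\frac{N}{\lfloor n/2\rfloor\ln(N/n)}\ls\ln\frac32+c\,\frac{\ln\ln(N/n)}{\ln(N/n)}.$$
If $N\gr cn^2\ln n$, then the term $\ln\frac32$ can be omitted.
\end{theorem}

We do not know whether $\ln\frac32$ can be omitted for smaller $N$.

Theorem~\ref{th:upper} is proved in Section~\ref{section-3}. We do not count all traces of half-spaces on the sample. We count faces of a dual polytope, so the exponent $\lfloor n/2\rfloor$ comes from McMullen's upper bound theorem. Our comparison of two sample sizes follows Clarkson and Shor \cite{CS}; a version for a single point is the basis of \cite{HLO}. The idea of detecting an uncovered region by one of its corners is classical in coverage problems, see Gilbert \cite{Gilbert}. Depth and the upper bound theorem also appear together in recent work of Pafis \cite{Pafis} on a different question, the expected face numbers of $K_N$.

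For the lower bounds we use measures on orthogonal sums of low-dimensional spaces. Such sums are a well-known source of polytopes with many faces; see e.g.\ the two circles in \cite[Section~1.2]{BFGHR}. The difficulty here is to make the empty half-spaces reach the depth region. We achieve this with hyperbolas in Section~\ref{section-4}, and with a mixture over many scales, combined with Spencer's discrepancy theorem, in Section~\ref{section-5}.

For background on polytopes see \cite{Ziegler}, and for half-space depth see \cite{NSW}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and background information}\label{section-2}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The inner product and the Euclidean norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. We also use $|\cdot|$ for the cardinality of a finite set and for the length of a union of intervals. The support function of a non-empty compact convex set $K$ is $h_K(v)=\max_{x\in K}\langle v,x\rangle$. A polytope counts as a face of itself. All constants $c,c_1,c_2,\ldots$, and those implied by $O(\cdot)$, are absolute. From now on
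$$\eps=e^{-p}.$$
A set is called \emph{unoccupied} if it contains none of $X_1,\ldots,X_N$.

The set $T_p(\mu)$ is compact and convex, possibly empty (see \cite[Lemma~3.1]{PT}). Every closed half-space that meets it has measure at least $\eps$, and if such a half-space is unoccupied then $K_N\not\supseteq T_p(\mu)$. If $\mu$ is supported on a subspace $F$, then a point of $F$ has the same depth in $F$ as in $\R^n$. We may therefore build examples in subspaces.

We use three published results. The first is McMullen's upper bound theorem \cite{McMullen}, in dual form: an $n$-dimensional polytope with $M$ facets has at most
\begin{equation}\label{eq:UBT}
\binom{M-\lceil n/2\rceil}{\lfloor n/2\rfloor}+\binom{M-\lfloor n/2\rfloor-1}{\lceil n/2\rceil-1}\ls2\binom Mm
\end{equation}
vertices.

The second is the negative association of the multinomial distribution \cite{JP}. It implies that if $B_1,\ldots,B_M$ are Borel sets of $\mu$-measure $\tau\ls\frac12$ whose pairwise intersections are $\mu$-null, then
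\begin{equation}\label{eq:NA}
\PP(\text{every $B_i$ is occupied})\ls\big(1-(1-\tau)^N\big)^M\ls\exp\big(-Me^{-N\tau-N\tau^2}\big).
\end{equation}

The third is Spencer's theorem \cite{Spencer} (see also \cite{Gluskin}): if $r\ls N$ and $v_1,\ldots,v_r\in[-1,1]^N$, then there are signs for which
\begin{equation}\label{eq:spencer}
\|\pm v_1\pm\cdots\pm v_r\|_\infty\ls c_0\sqrt{r\ln(2N/r)}.
\end{equation}
We need the following standard consequence. It comes from the rounding method of Lov\'asz, Spencer and Vesztergombi \cite{LSV}; for statements of this type see \cite{AB} and the references there.

\begin{lemma}\label{lem:balance}
Let $N\gr2k$ and let $A_1,\ldots,A_k\subseteq[-1,1]^N$ be sets of at most four points, with $0\in\conv(A_j)$ for every $j$. Then there are $a_j\in A_j$ such that $\|a_1+\cdots+a_k\|_\infty\ls3c_0\sqrt{2k\ln(N/k)}$.
\end{lemma}

\begin{proof}
Put $D=c_0\sqrt{2k\ln(N/k)}$. Choose dyadic rational probability weights $(\lambda_{j,a})_{a\in A_j}$ on each $A_j$ so that $z=\sum_j\sum_{a\in A_j}\lambda_{j,a}a$ satisfies $\|z\|_\infty\ls D$.

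Suppose that all weights are multiples of $2^{-i}$, where $i\gr1$. In each $A_j$ an even number of points have a weight that is an odd multiple of $2^{-i}$. Pair these points within each $A_j$, which gives at most $2k$ pairs $(a,a')$. Apply \eqref{eq:spencer} with $r=2k$ to the vectors $(a-a')/2$, adding zero vectors if necessary. In each pair, move weight $2^{-i}$ from one point to the other as the sign prescribes. The new weights are non-negative multiples of $2^{1-i}$, and $z$ moves by at most $2^{1-i}D$ in the maximum norm. Repeating this until all weights are $0$ or $1$, we end with $\|z\|_\infty\ls3D$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inclusion of the depth region}\label{section-3}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

After dualizing, we shall have to estimate the probability that an intersection of random half-spaces crosses the boundary of a fixed closed convex set $C\subseteq\R^n$. To each affine subspace $A$ of positive dimension we attach at most two sets, called its \emph{witnesses}:
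\begin{itemize}
\item if $A$ is a line, its witnesses are the singletons $\{u\}$, where $u$ is an endpoint of the closed interval $A\cap C$;
\item if $\dim A\gr2$ and $A\cap C$ is non-empty and compact, then $A\cap C$ is the only witness of $A$.
\end{itemize}
There are no other witnesses. Every witness contains a point of $\bd(C)$.

\begin{lemma}\label{lem:witness}
If a polytope $Q$ meets both $C$ and $\R^n\setminus C$, then some face $G$ of $Q$ of positive dimension contains a witness of $\aff(G)$.
\end{lemma}

\begin{proof}
Let $G$ be a face of least dimension that meets both $C$ and its complement. Clearly $\dim G\gr1$. If $G$ is a segment, it contains an endpoint of $\aff(G)\cap C$.

Suppose that $\dim G\gr2$. By minimality, each facet of $G$ is either contained in $C$ or disjoint from $C$. The relative boundary of $G$ is connected, so the same alternative holds for all facets. They cannot all lie in $C$, since then $G\subseteq C$. Thus the closed convex set $\aff(G)\cap C$ meets $G$ but not its relative boundary. It is therefore a compact subset of $G$, and it is a witness.
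\end{proof}

We say that a family of hyperplanes is in \emph{general position} if every subfamily with a common point has linearly independent normals.

\begin{proposition}\label{prop:dual}
Let $C\subseteq\R^n$ be closed and convex, let $\Delta$ be an $n$-simplex, and let $H_1,\ldots,H_N$ be independent, identically distributed closed half-spaces. Assume that $\eps\ls\frac12$, that $N\gr n/\eps$, and that
\begin{enumerate}
\item[\rm(a)] the hyperplanes $\bd(H_i)$ and the facet hyperplanes of $\Delta$ are almost surely in general position;
\item[\rm(b)] $\PP(u\notin H_1)\gr\eps$ for every $u\in\bd(C)$.
\end{enumerate}
Then the probability that $\Delta\cap H_1\cap\cdots\cap H_N$ meets both $C$ and $\R^n\setminus C$ is at most $2\cdot65^n\,\Phi(n,N,p)$.
\end{proposition}

\begin{proof}
For $n\ls M\ls N$ put $Q_M=\Delta\cap H_1\cap\cdots\cap H_M$. By (a), $Q_M$ is almost surely empty or a simple $n$-polytope, and each of its vertices lies on exactly $n$ of the hyperplanes that define it.

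Let $I\subseteq\{1,\ldots,M\}$ and let $J$ be a set of facet hyperplanes of $\Delta$, with $|I|+|J|\ls n-1$. Write $A_{I,J}$ for the intersection of the hyperplanes in $J$ and the hyperplanes $\bd(H_i)$, $i\in I$, with $A_{\varnothing,\varnothing}=\R^n$. For $0\ls k\ls n-1$, let $Z_k(M)$ be the number of triples $(I,J,W)$ such that $|I|=k$, the set $W$ is a witness of $A_{I,J}$, and $W\subseteq Q_M$. The affine hull of every face of $Q_N$ of positive dimension is one of the $A_{I,J}$. By Lemma~\ref{lem:witness}, the probability in question is at most $\sum_k\EE Z_k(N)$.

For a fixed set $W$ put $\pi(W)=\PP(W\subseteq H_1)$. By (b), $\pi(W)\ls1-\eps$ for every witness. A witness of $A_{I,J}$ automatically lies in $H_i$ for $i\in I$, and it is independent of the other half-spaces. Hence
$$\EE Z_k(M)=\binom Mk\,\EE\sum_J\sum_W\pi(W)^{M-k},$$
where $W$ runs over the witnesses of $A_{\{1,\ldots,k\},J}$ that lie in $\Delta$.

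We compare $M=N$ with $M=L:=\lfloor n/\eps\rfloor$. Since $L-n+2\gr n/(2\eps)$ and $(1-\eps)^{-L}\ls4^n$, for $k\ls n-1$ we get
\begin{equation}\label{eq:compare}
\EE Z_k(N)\ls\frac{\binom Nk}{\binom Lk}(1-\eps)^{N-L}\,\EE Z_k(L)\ls4^n\Big(\frac{2N\eps}{n}\Big)^{n-1}(1-\eps)^N\,\EE Z_k(L).
\end{equation}

If $(I,J,W)$ is counted by $Z_k(L)$, then $A_{I,J}\cap Q_L$ is a non-empty face of $Q_L$, so it contains a vertex. Each vertex belongs to $A_{I,J}$ for at most $2^n$ pairs $(I,J)$, and each pair has at most two witnesses. The polytope $Q_L$ has at most $L+n+1\ls2n/\eps$ facets. Using \eqref{eq:UBT} and $n\ls3m$, we obtain
$$\sum_{k=0}^{n-1}Z_k(L)\ls2^{n+2}\binom{L+n+1}{m}\ls2^{n+2}\Big(\frac{6e}{\eps}\Big)^m.$$
With \eqref{eq:compare} this gives $\sum_k\EE Z_k(N)\ls2(16\sqrt{6e})^n\,\Phi(n,N,p)$, and $16\sqrt{6e}<65$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:upper}$]
We may assume that $T=T_p(\mu)$ is non-empty. If $K_N\not\supseteq T$, then $h_{K_N}(v)<h_T(v)$ for some $v$. By continuity and homogeneity we can take $v=(a,\sigma)$ with $a\in\R^{n-1}$ and $\sigma\in\{-1,1\}$. Fix $\sigma$, and let $\mathcal E_\sigma$ be the event that such an $a$ exists.

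Let $\xi_1,\ldots,\xi_N$ be uniform on $(0,1)$, independent of each other and of the sample. Let $\Delta$ be a simplex with $0$ in its interior. For a positive integer $r$ consider the following subsets of $\R^{n-1}\times\R$:
$$C=\{(a,b):b\gr h_T(a,\sigma)\},\qquad H_i=\{(a,b):b\gr\langle(a,\sigma),X_i\rangle+\xi_i/r\}.$$
We check the hypotheses of Proposition~\ref{prop:dual} for these sets and the simplex $r\Delta$.

For (a), condition on the sample, which fixes all the normals. Take a subfamily of the hyperplanes with dependent normals, and fix a non-trivial linear relation among these normals. If the relation involves only facets of $r\Delta$, then it involves all $n+1$ of them, and their hyperplanes have no common point. Otherwise a common point forces a non-trivial affine equation for the $\xi_i$, which has probability zero.

For (b), let $(a,b)\in\bd(C)$, so that $b=h_T(a,\sigma)$. The half-space $\{x:\langle(a,\sigma),x\rangle\gr b\}$ meets $T$, and therefore contains $X_1$ with probability at least $\eps$. When it does, $(a,b)\notin H_1$, because $\xi_1>0$.

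On $\mathcal E_\sigma$ choose $a$ and $b$ with $h_{K_N}(a,\sigma)<b<h_T(a,\sigma)$. For all large $r$, the polytope $r\Delta\cap H_1\cap\cdots\cap H_N$ contains both the point $(a,b)\notin C$ and the point $(a,h_T(a,\sigma))\in C$. By Fatou's lemma and Proposition~\ref{prop:dual}, $\PP(\mathcal E_\sigma)\ls2\cdot65^n\,\Phi(n,N,p)$. Summing over $\sigma$ and using $4\ls2^n$, we get \eqref{eq:upper}.

For the last assertion put $t=N\eps/n$. The right-hand side of \eqref{eq:upper} is at most $e^{mp}(130\,te^{-t})^n$, which decreases in $t$ for $t\gr1$. At $t=\frac mnp+\ln p+9\ls11p$ it is at most $(1430\,e^{-9})^n\ls e^{-n}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Measures on hyperbolas}\label{section-4}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section $p\gr\ln(6n)$. Put $d=\lceil n/2\rceil$ and $S=3/\eps$. Since $d\ls2n/3$, we have $\eps\ls1/(8d)$ and $S\gr24$.

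Write $\R^n=E_1\oplus\cdots\oplus E_d$ as an orthogonal sum, where $E_1,\ldots,E_m$ are planes and, for odd $n$, $E_d$ is a line. Define $\gamma_j:\R\to E_j$ by
$$\gamma_j(s)=(\cosh s,\sinh s)\quad(j\ls m),\qquad\gamma_d(s)=\cosh s\quad(n\text{ odd}).$$
Let $\mu_{n,p}$ be the distribution of $\gamma_J(U)$, where $J$ is uniform on $\{1,\ldots,d\}$ and $U$ is independent of $J$ and uniform on $[-S,S]$.

We call a tuple of intervals $I_j=[s_j-w_j,s_j+w_j]$, $1\ls j\ls d$, \emph{admissible} if
$$|s_j|\ls S/2,\qquad2\ls w_j\ls4,\qquad w_1+\cdots+w_d=3d,$$
and, for odd $n$, $s_d=0$. For such a tuple there is $u\in\R^n$ with
$$\langle u,\gamma_j(s)\rangle=\frac{\cosh(s-s_j)}{\cosh w_j}\qquad\text{for all $j$ and $s$}.$$
The half-space $H(I_1,\ldots,I_d)=\{y:\langle u,y\rangle\ls1\}$ contains $\gamma_j(s)$ exactly when $s\in I_j$. Its measure is therefore $\frac1{2Sd}\sum_j2w_j=\eps$. The main point is that all these half-spaces reach the depth region.

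\begin{proposition}\label{prop:touch}
For every admissible tuple, $H(I_1,\ldots,I_d)$ meets $T_p(\mu_{n,p})$.
\end{proposition}

We need a tangent line inequality for the function $g$ defined by $g(r)=\arcosh(1/r)$ for $0<r\ls1$ and $g(r)=0$ for $r\gr1$.

\begin{lemma}\label{lem:tangent}
Let $w\gr2$, $\rho=1/\cosh w$ and $\kappa=\cosh w\coth w$. Then $g(r)\gr w-\kappa(r-\rho)$ for all $r>0$.
\end{lemma}

\begin{proof}
Put $f(r)=g(r)+\kappa r$. On $(0,1)$ we have
$$f'(r)=\frac1{\rho\sqrt{1-\rho^2}}-\frac1{r\sqrt{1-r^2}},$$
and $\rho<1/\sqrt2$. Thus $f$ decreases on $(0,\rho]$, increases on $[\rho,\sqrt{1-\rho^2}]$, decreases on $[\sqrt{1-\rho^2},1]$ and increases on $[1,\infty)$. Moreover,
$$f(1)-f(\rho)=(\cosh w-1)\coth w-w\gr\tfrac12w^2-w\gr0.$$
So the minimum of $f$ is $f(\rho)=w+\kappa\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~$\ref{prop:touch}$]
Write $\mu=\mu_{n,p}$. Let $\rho_j,\kappa_j$ correspond to $w_j$ as in Lemma~\ref{lem:tangent}, and set
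$$\alpha_j=\frac{\kappa_j}{\sum_i\kappa_i\rho_i},\qquad x=\sum_{j=1}^d\alpha_j\gamma_j(s_j).$$
Then $\langle u,x\rangle=\sum_j\alpha_j\rho_j=1$. Hence $x\in H(I_1,\ldots,I_d)$ and $\sum_j\alpha_j\ls\cosh4$.

Let $v\neq0$, $b=\langle v,x\rangle$ and $H'=\{y:\langle v,y\rangle\ls b\}$. We must show that $\mu(H')\gr\eps$. There are real numbers $r_j,q_j$ with
$$\psi_j(t):=\langle v,\gamma_j(s_j+t)\rangle=r_j\cosh t+q_j\sinh t,$$
and $b=\sum_j\alpha_jr_j$. Since $|s_j|\ls S/2$,
\begin{equation}\label{eq:lengths}
\mu(H')\gr\frac1{2Sd}\sum_{j=1}^d\big|\{t\in[-S/2,S/2]:\psi_j(t)\ls b\}\big|.
\end{equation}

Suppose first that $r_j=\min_ir_i\ls0$. Then $b\gr r_j\sum_i\alpha_i\gr r_j\cosh4$. If $|t|\gr4$ and $q_jt\ls0$, then $\psi_j(t)\ls r_j\cosh4\ls b$. By \eqref{eq:lengths},
$$\mu(H')\gr\frac{S/2-4}{2Sd}\gr\frac1{8d}\gr\eps.$$

Suppose now that all $r_j$ are positive. We rescale $v$ so that $b=1$, that is, $\sum_j\kappa_j(r_j-\rho_j)=0$. Lemma~\ref{lem:tangent} then gives $\sum_jg(r_j)\gr\sum_jw_j=3d$.

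We claim that, if $r_j<1$, the set $\{\psi_j\ls1\}$ contains an interval of length $2g(r_j)$ which contains $0$. If $|q_j|\gr r_j$, then $\psi_j(t)\ls r_je^{-|t|}\ls1$ on the half-line $q_jt\ls0$. If $|q_j|<r_j$, then $\psi_j(t)=r_j'\cosh(t-t_j)$ for some $t_j$, where $r_j'=(r_j^2-q_j^2)^{1/2}\ls r_j$. In this case $\{\psi_j\ls1\}$ is an interval of length $2g(r_j')\gr2g(r_j)$, and it contains $0$. This proves the claim.

It follows that the $j$-th length in \eqref{eq:lengths} is at least $\min\{S/2,2g(r_j)\}$, which is trivially true also when $r_j\gr1$. Therefore
$$\mu(H')\gr\min\Big\{\frac1{4d},\ \frac1{Sd}\sum_jg(r_j)\Big\}\gr\min\Big\{\frac1{4d},\frac3S\Big\}=\eps,$$
and $x\in T_p(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:sharp}$]
(i) Take $\mu=\mu_{n,p}$ and put $t=N\eps/n\gr2p$. Let $\mathcal F$ be the family of admissible tuples for which all $ts_j$ and all $t(w_j-3)$ are integers. We apply the second moment method to the number $Z$ of tuples in $\mathcal F$ whose half-space is unoccupied.

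For each $j\ls m$ there are at least $St/2\gr t/\eps$ choices of $s_j$. To count the choices of $(w_j)$, put $K=\lfloor t\rfloor$. At least $(K+1)^d/(Kd+1)\gr t^{d-1}/d$ vectors in $\{0,\ldots,K\}^d$ have the same coordinate sum. Subtracting one of them from each, we obtain that many integer vectors in $[-K,K]^d$ with sum zero. Since $m+d=n$, we get $|\mathcal F|\gr d^{-1}\eps^{-m}t^{n-1}$, and so
\begin{equation}\label{eq:first}
\EE Z\gr d^{-1}\,\Phi(n,N,p).
\end{equation}

Let $H,H'$ be the half-spaces of two tuples $(I_j),(I_j')\in\mathcal F$. They have the same measure, so
$$N\mu(H'\setminus H)=\frac N2\,\mu(H\triangle H')=\frac{nt}{12d}\sum_j|I_j\triangle I_j'|\gr\frac t8\sum_j|I_j\triangle I_j'|.$$
The probability that both are unoccupied is thus
\begin{equation}\label{eq:pair}
\big(1-\eps-\mu(H'\setminus H)\big)^N\ls(1-\eps)^N\prod_{j=1}^d\exp\big(-\tfrac t8|I_j\triangle I_j'|\big).
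\end{equation}

Fix $I_j$ and sum the $j$-th factor over all possible $I_j'$. If $I_j'$ meets $I_j$, then $|I_j\triangle I_j'|$ is the distance between the left endpoints plus the distance between the right endpoints. Both distances are integer multiples of $1/t$, so these intervals contribute at most $(\sum_{i\in\mathbb Z}e^{-|i|/8})^2\ls17^2$. If $I_j'$ misses $I_j$, then $|I_j\triangle I_j'|\gr8$. There are at most $(St+1)(2t+1)\ls12t^2e^p$ such intervals, and they contribute at most $12t^2e^{p-t}\ls12t^2e^{-t/2}\ls26$.

Each of the $d$ sums is therefore at most $315$, and \eqref{eq:pair} gives $\EE Z^2\ls315^d\,\EE Z$. By Proposition~\ref{prop:touch} and \eqref{eq:first},
$$\PP\big(K_N\not\supseteq T_p(\mu)\big)\gr\PP(Z>0)\gr\frac{(\EE Z)^2}{\EE Z^2}\gr\frac{\Phi(n,N,p)}{d\,315^d}.$$
Finally, $d\,315^d\ls630^{2n/3}\ls100^n$.

\smallskip

(ii) Take $\mu=\mu_{2m,p}$ on a $2m$-dimensional subspace of $\R^n$, so that there are $m$ planes and no line. Choose $M\gr S/6=e^p/2$ intervals of length $6$, with disjoint interiors and with centers in $[-S/2,S/2]$. On each hyperbola $\gamma_j$ they define $M$ arcs of measure $\tau=\eps/m$. If every hyperbola has an unoccupied arc, then these arcs come from an admissible tuple whose half-space is almost surely unoccupied. In that case $K_N\not\supseteq T_p(\mu)$, by Proposition~\ref{prop:touch}.

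We have $N\tau\ls p-\ln p-2$ and $N\tau^2\ls pe^{-p}\ls1/e$. Hence $Me^{-N\tau-N\tau^2}\gr\frac12e^{2-1/e}p\gr2p$. By \eqref{eq:NA} and a union bound over the hyperbolas, $\PP(K_N\supseteq T_p(\mu))\ls me^{-2p}\ls e^{-p}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Symmetric measures in high dimensions and the optimal level}\label{section-5}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

If a measure gives mass $1/k$ to each of $k$ orthogonal subspaces, then no point other than the origin has depth greater than $1/k$. So the previous construction cannot work when $n$ is much larger than $e^p$. We now add further mass, placed so that a half-space becomes heavy when its normal vector is concentrated on a few summands.

Let $k=\lfloor n/3\rfloor\gr1$. We work in $\R^{3k}=E_1\oplus\cdots\oplus E_k$, where $E_j$ are three-dimensional coordinate subspaces, and we write $u_j$ for the component of $u$ in $E_j$. We assume that $p\gr p_0$, where $p_0$ is a sufficiently large absolute constant. Put
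$$\ell=\lceil3p\rceil,\qquad\eta=\frac1{480\,\ell},\qquad\delta=\Big(1+\frac3p\Big)\frac\eps\eta.$$
Then $\delta\ls c_1pe^{-p}<\frac12$.

Let $\omega$ be uniform on the unit sphere of $\R^3$. Let $\zeta$ be independent of $\omega$, with an atom of mass $\frac15$ at $1$ and density $\frac25$ on $[1,3]$. The one-dimensional marginals of $\omega$ are uniform on $[-1,1]$. Hence, if $|v|=r>0$, the probability that $\langle v,\omega/\zeta\rangle\gr1$ equals $F(r)=\frac12\EE(1-\zeta/r)_+$. We set $F(0)=0$. The function $F$ is non-decreasing and vanishes on $[0,1]$, and
\begin{equation}\label{eq:linear}
F(r)=\frac1{10}\Big(1-\frac1r\Big)+\frac{(r-1)^2}{10r}=\frac{r-1}{10}\qquad(1\ls r\ls3).
\end{equation}

Let $Y$ be a copy of $\omega/\zeta$ placed in a uniformly chosen summand $E_j$, and let $Y_1,Y_2,\ldots$ be independent copies of $Y$. Let $\sigma$ be uniform on $\{-1,1\}^{3k}$. For $q\in\mathcal D=\{1,2,4,\ldots,2^{\ell-1}\}$ set
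$$V_q=\frac2{3q}(Y_1+\cdots+Y_q),\qquad W=\frac{\sigma}{p\sqrt k}.$$
Writing $\mathcal L$ for the distribution of a random vector, we define
\begin{equation}\label{eq:mixture}
\mu=10\eta\,\mathcal L(Y)+\frac1{2\ell}\sum_{q\in\mathcal D}\mathcal L(V_q)+\Big(\frac12-10\eta\Big)\mathcal L(W).
\end{equation}
This is a symmetric, compactly supported probability measure.

\begin{lemma}\label{lem:light}
If $\mu(\{y:\langle u,y\rangle\gr1\})<\eps$, then
$$\frac1k\sum_{j=1}^k(|u_j|-1)_+<\Big(1-\frac1p\Big)\delta.$$
\end{lemma}

\begin{proof}
Put $r_j=|u_j|$, $H=\{y:\langle u,y\rangle\gr1\}$ and $R=3\cdot2^\ell\gr e^{2p}$. The three parts of \eqref{eq:mixture} control the ranges $r_j<3$, $3\ls r_j<R$ and $r_j\gr R$, respectively.

By \eqref{eq:linear}, the first part contributes at least $\frac\eta k\sum_{r_j<3}(r_j-1)_+$ to $\mu(H)$.

For $q\in\mathcal D$, let $f_q$ be the proportion of indices $j$ with $r_j\gr3q$. Then $\PP(|\langle u,Y\rangle|\gr3q/2)\gr2F(2)f_q=f_q/5$. Condition on the absolute values of the symmetric variables $\langle u,Y_i\rangle$, $i\ls q$. If one of these values is at least $3q/2$, then with conditional probability at least $\frac14$ the corresponding variable is positive and the sum of the others is non-negative. Therefore
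$$\PP(V_q\in H)\gr\tfrac14\big(1-e^{-qf_q/5}\big)\gr\tfrac1{40}\min\{1,qf_q\}.$$
So $V_q$ contributes at least $6\eta\min\{1,qf_q\}$ to $\mu(H)$. As $\mu(H)<\eps\ls6\eta$, we have $qf_q<1$ for all $q\in\mathcal D$. If $3\ls r_j<R$, there is $q\in\mathcal D$ with $3q\ls r_j<6q$. Hence the second part contributes at least
$$6\eta\sum_{q\in\mathcal D}qf_q\gr\frac\eta k\sum_{3\ls r_j<R}r_j.$$
Adding the first two contributions, we find
\begin{equation}\label{eq:small}
\frac1k\sum_{r_j<R}(r_j-1)_+<\frac\eps\eta.
\end{equation}

Since $\EE\langle u,\sigma\rangle^4\ls3|u|^4$, the Paley--Zygmund inequality gives $\PP(\langle u,\sigma\rangle\gr|u|/2)\gr\frac3{32}$. If $|u|\gr2p\sqrt k$, the third part would thus contribute at least $\frac14\cdot\frac3{32}>\eps$. So $|u|<2p\sqrt k$, and
\begin{equation}\label{eq:large}
\frac1k\sum_{r_j\gr R}r_j\ls\frac{|u|^2}{kR}\ls4p^2e^{-2p}\ls\frac{\eps}{p\eta}.
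\end{equation}
The lemma follows from \eqref{eq:small} and \eqref{eq:large}, because $1+\frac1p\ls(1-\frac1p)(1+\frac3p)$ for $p\gr3$.
\end{proof}

\begin{proposition}\label{prop:touch-2}
Let $G\subseteq\{1,\ldots,k\}$ with $|G|\gr(1-\frac1p)k$, let $a_j\in E_j$, $j\in G$, be unit vectors, and put $a=\sum_{j\in G}a_j$. Then the half-space $\{y:(1+\delta)\langle a,y\rangle\gr1\}$ meets $T_p(\mu)$.
\end{proposition}

\begin{proof}
This half-space contains $x=a/((1+\delta)|G|)$. Let $u\neq0$ and $H=\{y:\langle u,y\rangle\gr\langle u,x\rangle\}$. If $\langle u,x\rangle\ls0$, then $\mu(H)\gr\frac12$ by symmetry. Otherwise we may assume that $\langle u,x\rangle=1$. Then $\sum_{j\in G}|u_j|\gr(1+\delta)|G|$, and so
$$\frac1k\sum_{j=1}^k(|u_j|-1)_+\gr\frac{\delta|G|}k\gr\Big(1-\frac1p\Big)\delta.$$
Lemma~\ref{lem:light} gives $\mu(H)\gr\eps$. Hence $x\in T_p(\mu)$.
\end{proof}

It remains to find an unoccupied half-space of this form. We first avoid the sample points that come from $Y$, and then use the remaining freedom to avoid those that come from $W$.

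\begin{proof}[Proof of Theorem~$\ref{th:all}$]
We use the measure \eqref{eq:mixture} on a $3k$-dimensional subspace of $\R^n$. Since $K_N$ increases with $N$, we may assume that $N=\lfloor ke^p(p-4\ln p)\rfloor$. For a unit vector $a\in E_j$ consider the cap
$$B(a)=\{y\in E_j:|y|\ls1,\ (1+\delta)\langle a,y\rangle\gr1\}.$$
Its points have norm greater than $\frac23$, whereas $|V_q|\ls\frac23$ and $|W|=\sqrt3/p\ls\frac23$. So, by \eqref{eq:linear},
$$\tau:=\mu(B(a))=\frac{\eta\delta}k=\Big(1+\frac3p\Big)\frac\eps k.$$
In particular, $N\tau\ls p-4\ln p+3$ and $N\tau^2\ls1$. Every $y\in B(a)$ satisfies $|y-a|^2\ls2\delta$, so $B(a)$ and $B(a')$ are disjoint when $|a-a'|\gr3\sqrt\delta$.

On the unit sphere of $\R^3$ fix four disjoint closed neighborhoods of the vertices of an inscribed regular tetrahedron. Take them so small that any four points, one from each, have $0$ in their convex hull. We can find a $3\sqrt\delta$-separated set with $M\gr c_2/\delta\gr c_3e^p/p$ points in each neighborhood. Copying it into every $E_j$, we obtain four groups of $M$ caps in each summand. All these caps are pairwise disjoint, and
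$$Me^{-N\tau-N\tau^2}\gr c_4p^3.$$

Call $j$ \emph{bad} if one of its four groups consists entirely of occupied caps. There are at most $5^k$ ways to choose a set of indices and one group for each of them. By \eqref{eq:NA} and $n\ls5k$, the probability that more than $k/p$ indices are bad is at most
$$5^k\exp\big(-c_4p^3\cdot k/p\big)\ls e^{-pn}.$$
From now on, assume that the set $G$ of indices that are not bad satisfies $|G|\gr(1-\frac1p)k$. For each $j\in G$ there is a set $A_j\subseteq E_j$ of four unit vectors with unoccupied caps and with $0\in\conv(A_j)$. For $j\notin G$ put $A_j=\{0\}$.

Let $\sigma_1,\ldots,\sigma_N\in\{-1,1\}^{3k}$ be a list that includes every sign vector $\sigma$ for which $\sigma/(p\sqrt k)$ is a sample point. The linear map $a\mapsto(\langle\sigma_i,a\rangle/\sqrt3)_{i\ls N}$ sends each $A_j$ into $[-1,1]^N$. We have $N\gr2k$ and $\ln(N/k)\ls2p$. By Lemma~\ref{lem:balance} there are $a_j\in A_j$ such that $a=\sum_ja_j$ satisfies
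\begin{equation}\label{eq:balanced}
|\langle\sigma_i,a\rangle|\ls c_5\sqrt{kp}\qquad(1\ls i\ls N).
\end{equation}

We check that $(1+\delta)\langle a,y\rangle<1$ for every sample point $y$. Almost surely, $y$ belongs to the support of one of the parts of \eqref{eq:mixture}.
\begin{itemize}
\item If $y$ lies in the unit ball of some $E_j$, then either $a_j=0$ or $y\notin B(a_j)$, and the inequality holds.
\item If $y$ lies in the support of some $V_q$, then $\sum_j|y_j|\ls\frac23$. Hence $(1+\delta)\langle a,y\rangle\ls\frac23(1+\delta)<1$.
\item If $y=\sigma_i/(p\sqrt k)$, then \eqref{eq:balanced} gives $(1+\delta)\langle a,y\rangle\ls2c_5/\sqrt p<1$.
\end{itemize}
Thus the half-space of Proposition~\ref{prop:touch-2} is unoccupied, and $K_N\not\supseteq T_p(\mu)$.
\end{proof}

Finally, we convert the estimates for the sample size into estimates for the level.

\begin{proof}[Proof of Theorem~$\ref{th:level}$]
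Put $\lambda=\ln(N/n)$, $\rho=(\ln\lambda)/\lambda$ and $\bar p=\ln\frac N{m\lambda}$. We may assume that $\lambda$ is large. Let $p=\bar p+\theta$ with $|\theta|\ls1$. Since $2\ls n/m\ls3$, we have $p=\lambda+O(\ln\lambda)$. Also $me^p=e^\theta N/\lambda$. Hence
\begin{align*}
e^p(mp+n\ln p+9n)&=e^\theta N\,(1+O(\rho)),\\
me^p(p-\ln p-2)&=e^\theta N\,(1+O(\rho)),\\
\lfloor n/3\rfloor e^p(p-4\ln p)&=\frac{\lfloor n/3\rfloor}m\,e^\theta N\,(1+O(\rho)).
\end{align*}
Let $A$ be a sufficiently large absolute constant. For $\theta=-A\rho$ the first quantity is at most $N$, so Theorem~\ref{th:upper} gives $p^*(n,N)\gr\bar p-A\rho$.

Since $T_p(\mu)$ increases with $p$, a failure of \eqref{eq:universal} at one level implies a failure at all larger levels. If $\bar p\gr\ln(6n)$, we apply Theorem~\ref{th:sharp}(ii) with $\theta=A\rho$ and get $p^*(n,N)\ls\bar p+A\rho$. This case occurs whenever $e^\lambda/\lambda\gr3n$, and in particular when $N\gr cn^2\ln n$ with $c$ large enough.

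If $\bar p<\ln(6n)$, then $n>e^\lambda/(3\lambda)\gr\lambda$, and so $\lfloor n/3\rfloor/m=\frac23+O(\rho)$. We apply Theorem~\ref{th:all} with $\theta=\ln\frac32+A\rho$ and get $p^*(n,N)\ls\bar p+\ln\frac32+A\rho$.
\end{proof}

\begin{note*}
Suppose that $n$ and $p$ both tend to infinity. We have shown that the ratio $N^*(n,p)/(npe^p)$ tends to $\frac12$ if $p\gr\ln(6n)$, and that its limit points lie in $[\frac13,\frac12]$ in all cases. Its behavior when $n$ is much larger than $e^p$ remains open.
\end{note*}

\footnotesize
\begin{thebibliography}{99}

\bibitem{AB} G.~Ambrus and R.~Bozzai, \textit{Colorful vector balancing}, arXiv:2302.10865.

\bibitem{BFGHR} I.~B\'ar\'any, M.~Fradelizi, X.~Goaoc, A.~Hubard and G.~Rote, \textit{Random polytopes and the wet part for arbitrary probability distributions}, Ann. H. Lebesgue \textbf{3} (2020), 701--715.

\bibitem{CS} K.~L.~Clarkson and P.~W.~Shor, \textit{Applications of random sampling in computational geometry, II}, Discrete Comput. Geom. \textbf{4} (1989), 387--421.

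\bibitem{DGT} N.~Dafnis, A.~Giannopoulos and A.~Tsolomitis, \textit{Asymptotic shape of a random polytope in a convex body}, J. Funct. Anal. \textbf{257} (2009), 2820--2839.

\bibitem{Gilbert} E.~N.~Gilbert, \textit{The probability of covering a sphere with $N$ circular caps}, Biometrika \textbf{52} (1965), 323--330.

\bibitem{Gluskin} E.~D.~Gluskin, \textit{Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces}, Math. USSR-Sb. \textbf{64} (1989), 85--96.

\bibitem{GKKMR} O.~Gu\'edon, F.~Krahmer, C.~K\"ummerle, S.~Mendelson and H.~Rauhut, \textit{On the geometry of polytopes generated by heavy-tailed random vectors}, Commun. Contemp. Math. \textbf{24} (2022), 2150056.

\bibitem{HW} D.~Haussler and E.~Welzl, \textit{$\eps$-nets and simplex range queries}, Discrete Comput. Geom. \textbf{2} (1987), 127--151.

\bibitem{HLO} S.~Hayakawa, T.~Lyons and H.~Oberhauser, \textit{Estimating the probability that a given vector is in the convex hull of a random sample}, Probab. Theory Related Fields \textbf{185} (2023), 705--746.

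\bibitem{JP} K.~Joag-Dev and F.~Proschan, \textit{Negative association of random variables with applications}, Ann. Statist. \textbf{11} (1983), 286--295.

\bibitem{KPW} J.~Koml\'os, J.~Pach and G.~Woeginger, \textit{Almost tight bounds for $\eps$-nets}, Discrete Comput. Geom. \textbf{7} (1992), 163--173.

\bibitem{KMP} A.~Kupavskii, N.~H.~Mustafa and J.~Pach, \textit{New lower bounds for $\eps$-nets}, Proc. 32nd International Symposium on Computational Geometry, 2016.

\bibitem{LPRT} A.~E.~Litvak, A.~Pajor, M.~Rudelson and N.~Tomczak-Jaegermann, \textit{Smallest singular value of random matrices and geometry of random polytopes}, Adv. Math. \textbf{195} (2005), 491--523.

\bibitem{LSV} L.~Lov\'asz, J.~Spencer and K.~Vesztergombi, \textit{Discrepancy of set-systems and matrices}, European J. Combin. \textbf{7} (1986), 151--160.

\bibitem{McMullen} P.~McMullen, \textit{The maximum numbers of faces of a convex polytope}, Mathematika \textbf{17} (1970), 179--184.

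\bibitem{NSW} S.~Nagy, C.~Sch\"utt and E.~M.~Werner, \textit{Halfspace depth and floating body}, Stat. Surv. \textbf{13} (2019), 52--118.

\bibitem{Naszodi} M.~Nasz\'odi, \textit{Approximating a convex body by a polytope using the epsilon-net theorem}, Discrete Comput. Geom. \textbf{61} (2019), 686--693.

\bibitem{Pach-Tardos} J.~Pach and G.~Tardos, \textit{Tight lower bounds for the size of epsilon-nets}, J. Amer. Math. Soc. \textbf{26} (2013), 645--658.

\bibitem{Pafis} M.~Pafis, \textit{Random polytopes under wet-part doubling}, arXiv:2612.01179.

\bibitem{PT} M.~Pafis and N.~Tziotziou, \textit{On the deterministic interior body of random polytopes}, arXiv:2508.15261.

\bibitem{Rado} R.~Rado, \textit{A theorem on general measure}, J. London Math. Soc. \textbf{21} (1946), 291--300.

\bibitem{Spencer} J.~Spencer, \textit{Six standard deviations suffice}, Trans. Amer. Math. Soc. \textbf{289} (1985), 679--706.

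\bibitem{Vu} V.~H.~Vu, \textit{Sharp concentration of random polytopes}, Geom. Funct. Anal. \textbf{15} (2005), 1284--1318.

\bibitem{Ziegler} G.~M.~Ziegler, \textit{Lectures on Polytopes}, Graduate Texts in Mathematics \textbf{152}, Springer, 1995.

\end{thebibliography}

\small
\medskip

\noindent{\bf Keywords:} Random polytopes, half-space depth, $\eps$-nets, upper bound theorem, vector balancing.

\smallskip

\noindent{\bf 2020 MSC:} Primary 60D05; Secondary 52A22, 52A23, 52B05.

\end{document}
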